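# THE OPTIMAL EXPONENT OF ENTROPIC CHAOS AT EQUILIBRIUM FOR GRANULAR MEDIA EQUATIONS WITH CONVEX POTENTIALS

Claude

*Autonomous unpublished manuscript*

We compare the invariant law of Malrieu's projected particle system in $\mathbb R^d$ with the law of $N$ independent, recentered particles, without any growth assumption on the interaction. For every even convex potential which is finite near the origin and tends to infinity, the smallest relative entropy of the second law with respect to the first is at most $C_dN^{(d-1)/(d+1)}$, with an extra factor $\log N$ if $d\le3$. For $d\ge2$, this power is attained by uniformly convex polynomials whose degree depends on $N$. For $d\ge4$, we also construct one analytic, uniformly convex potential of superpolynomial growth for which uniform propagation of chaos at rate $1/N$ fails, even from equilibrium. The upper bound rests on the log-concave maximum likelihood estimator.

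*AMS subject classifications.* Primary 82C22; secondary 65C35, 52A22, 62G07.

*Key words and phrases.* Interacting particle system, propagation of chaos, mean field approximation, relative entropy, log-concave density, convex order.

## 1. Introduction

The granular media equation

$$\frac{\partial u}{\partial t}=\nabla\cdot[\nabla u+u\,\nabla W*u]\tag{1.1}$$

on $\mathbb R^d$ is associated with the free energy $\eta=\mathcal E-h$, where

$$\mathcal E(u)=\frac12\iint W(x-y)\,u(dx)\,u(dy),\qquad h(u)=-\int u\log u .$$

Probability measures are always assumed to have a first moment, and $h(u)=-\infty$ if $u$ has no density. We write $\eta_*=\inf\eta$.

Malrieu [15] studies (1.1) under three assumptions: (A1) $W$ is even; (A2) $\operatorname{Hess}W\ge\lambda\,\mathrm{Id}$ with $\lambda>0$; (A3) $\nabla W$ is locally Lipschitz with polynomial growth. He starts from the particles

$$dX^{i,N}_t=\sqrt2\,dB^i_t-\frac1N\sum_{j=1}^N\nabla W(X^{i,N}_t-X^{j,N}_t)\,dt,$$

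initially independent with law $u_0$. He then sets $Y^N_t=\Pi X^N_t$, where $\Pi$ is the orthogonal projection on $\mathcal M=\{y\in(\mathbb R^d)^N:\sum y_i=0\}$. The invariant law of $Y^N$ is

$$u^{(N)}_\infty(dy)=\frac1{Z_N}e^{-N\mathcal E(\mu_y)}\,dy,\qquad \mu_y=\frac1N\sum_{i=1}^N\delta_{y_i}.\tag{1.2}$$

We normalize the Lebesgue measure $dy$ on $\mathcal M$ so that $(y,z)\mapsto(y_1+z,\dots,y_N+z)$ sends $dy\,dz$ to the Lebesgue measure on $(\mathbb R^d)^N$. The first marginal of (1.2) is denoted by $u_\infty^{(1,N)}$.

Let $\overline X^1$ be the nonlinear process associated with (1.1), driven by $B^1$ and started at $X_0^{1,N}$. If $u_0$ is centered and has enough moments, Theorem 1.3 of [15] gives

$$\sup_{t\ge0}\mathbb E\big|Y^{1,N}_t-\overline X^1_t\big|^2\le \frac CN .\tag{1.3}$$

This estimate produces the bias term $c/\sqrt N$ in the confidence intervals of [15].

The convergence rate and the concentration constants in [15] involve only $\lambda$, whereas the proof of (1.3) uses (A3). This raises two questions.

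1. How close to independence does convexity alone force (1.2) to be?
2. Does (1.3) remain true without (A3)?

Let $\mathcal C$ be the set of even, convex, lower semicontinuous functions $W:\mathbb R^d\to[0,\infty]$ which vanish at $0$, are finite near $0$ and tend to infinity at infinity. It contains the physical potential $|x|^3$ and, up to additive constants, all potentials satisfying (A1) and (A2). Formula (1.2) makes sense for every $W\in\mathcal C$. We measure independence by

$$D_N(W)=\inf_{u_0}\ \mathrm{Ent}\big(\Pi u_0^{\otimes N}\,\big|\,u_\infty^{(N)}\big),$$

where $\Pi u_0^{\otimes N}$ is the image of $u_0^{\otimes N}$ under $\Pi$. This is the smallest prefactor that an independent initialization can give in the entropy decay of [15, Corollary 4.4]. Section 2 shows that it agrees, up to $C_d\log N$, with the error of the mean field approximation,

$$R_N(W)=\log Z_N+(N-1)\eta_* .$$

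Throughout the paper,

$$\alpha=\frac{d-1}{d+1},\qquad L_N=\begin{cases}\log N,&d\le3,\\ 1,&d\ge4.\end{cases}$$

Our main result answers the first question. The upper bound is proved in Sections 3 and 4, and the lower bound in Sections 6 and 7.

**THEOREM 1.1.** *There are positive constants $C_d,c_d,N_d$, depending only on $d$, such that:*

1. *For every $d\ge1$, $W\in\mathcal C$ and $N\ge2$,*
$$D_N(W)\le C_d\,N^{\alpha}L_N .$$
2. *For every $d\ge2$, $\lambda>0$ and $N\ge N_d$, there is an integer $p$ such that the polynomial $W(z)=\frac\lambda2|z|^2+(\lambda|z|^2)^p$ satisfies*
$$D_N(W)\ge c_d\,N^{\alpha}.$$

*Both statements also hold for $R_N$.*

For $d\ge4$, the worst case is therefore exactly of order $N^{(d-1)/(d+1)}$, whether it is taken over $\mathcal C$ or over the potentials satisfying (A1)–(A3) with a given $\lambda$.

In Section 5 we deduce confidence intervals which depend on $W$ only through $\lambda$. We call $W$ $\lambda$-convex if $W-\frac\lambda2|\cdot|^2$ is convex. The symbols $\mathrm W_1,\mathrm W_2$ denote the usual Wasserstein distances.

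**THEOREM 1.2.** *Let $W\in\mathcal C$ be $\lambda$-convex with $\lambda>0$, and let $u_\infty$ be the centered minimizer of $\eta$. For $N\ge2$,*

$$\mathrm W_2\big(u^{(1,N)}_\infty,u_\infty\big)\le e_N:=C_d\sqrt{L_N/\lambda}\;N^{-1/(d+1)}.$$

*If $Y$ has law $u_\infty^{(N)}$, $f$ is $1$-Lipschitz and $r\ge0$, then*

$$\mathbb P\Big(\Big|\frac1N\sum_{i=1}^Nf(Y_i)-\int f\,du_\infty\Big|\ge r+e_N\Big)\le2e^{-N\lambda r^2/2}.$$

Section 6 treats potentials with a wall, which forbids two particles to be too far apart. In Section 7 we stack infinitely many smoothed walls and answer the second question negatively for $d\ge4$.

**THEOREM 1.3.** *Let $d\ge2$, $\lambda>0$, and let $(\omega_N)$ be a positive sequence tending to $0$. There is a radial real-analytic potential $W$, satisfying* (A1) *and* (A2) *but not* (A3), *such that for infinitely many $N$,*

$$D_N(W)\ge\omega_NN^{\alpha}\qquad\text{and}\qquad \mathrm W_1\big(u_\infty^{(1,N)},u_\infty\big)\ge\omega_NN^{-2/(d+1)}.$$

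*The measure $u_\infty$ has moments of all orders and is the law of a stationary nonlinear process. For $u_0=u_\infty$ and the same values of $N$,*

$$\sup_{t\ge0}\mathbb E\big|Y^{1,N}_t-\overline X^1_t\big|^2\ge\omega_N^2\,N^{-4/(d+1)}.$$

*In particular, if $d\ge4$ and $\omega_N=1/\log N$, then* (1.3) *fails for every constant $C$.*

**REMARK 1.4.** Theorem 5.1 of [15] restates (1.3) and lists only (A1) and (A2). Theorem 1.3 shows that some growth condition must be understood there.

Earlier results give much smaller errors, under upper bounds on the interaction. Ben Arous and Zeitouni [2] obtain bounded relative entropy for bounded, nondegenerate interactions. Lacker [13] and Ren and Wang [18] obtain the order $k^2/N^2$ for $k$ particles under conditions on the force. Polynomial growth is treated in [5], [15] and, recently, [17].

The closest work is that of Lacker, Mukherjee and Yeung [14]. For strongly log-concave measures, they bound the analogue of $D_N$ by $L^2$ norms of mixed second derivatives of the Hamiltonian. For confined scalar particles, this gives a bound independent of $N$ when $W''$ grows at most exponentially, with a constant depending on that growth. Theorem 1.1 needs no smoothness, growth bound or uniform convexity. It also shows that, for $d\ge2$, no bound on $D_N$ is independent of both $N$ and $W$.

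The exponent $2/(d+1)=1-\alpha$ is known from random polytopes and from the estimation of log-concave densities [10], [11], [12]. We borrow several tools from the latter subject and credit them where they are used. The link with Gibbs measures is Proposition 3.2, which we believe to be new.

**REMARK 1.5.** We do not know whether the logarithm is needed for $D_N$ when $d\le3$. We also do not determine the worst exponent of the Wasserstein bias: for $d\ge2$, our results place it between $1/(d+1)$ and $2/(d+1)$.

## 2. Relative entropy and partition function

In Sections 2, 3 and 5, the constants $C$ depend only on $d$. The closed centered ball of radius $r$ is $B_r$, and $m(\mu)=\int|x|\,d\mu$.

A linear change of variables $T$ multiplies $Z_N$ by $|\det T|^{N-1}$ and subtracts $\log|\det T|$ from $\eta_*$. Hence it changes neither $R_N$ nor $D_N$. By John's theorem, applied to the symmetric convex body $\{W\le1\}$, we may assume in Sections 2 and 3 that

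$$W\le1\ \text{ on }B_1,\qquad W(z)\ge|z|/\sqrt d-1\ \text{ on }\mathbb R^d .$$

Let $a_0=1/(4\sqrt d)$, and let $q$ be the probability density proportional to $e^{-a_0|x|}$. For centered $\mu$, Jensen's inequality gives $\mathcal E(\mu)\ge\frac12\int W\,d\mu$. Together with $\mathrm{Ent}(\mu\,|\,q)\ge0$, this yields

$$\mathcal E(\mu)\ge2a_0m(\mu)-\tfrac12,\qquad h(\mu)\le a_0m(\mu)+C.\tag{2.1}$$

Testing $\eta$ on the uniform law on $B_{1/2}$, we conclude that $|\eta_*|\le C$.

**PROPOSITION 2.1.** *For $W\in\mathcal C$ and $N\ge2$, one has $|D_N-R_N|\le C\log N$. Moreover, if $\eta(u)\le\eta_*+1$, then*

$$\mathrm{Ent}\big(\Pi u^{\otimes N}\,|\,u_\infty^{(N)}\big)\le R_N+N(\eta(u)-\eta_*)+C.\tag{2.2}$$

PROOF. Let $X$ have law $u^{\otimes N}$, and write $\langle X\rangle=\frac1N\sum X_i$. The entropy of a random vector means that of its law. Since $W(0)=0$,

$$\mathrm{Ent}\big(\Pi u^{\otimes N}\,|\,u_\infty^{(N)}\big)=\log Z_N+(N-1)\mathcal E(u)-h(\Pi X).\tag{2.3}$$

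We may assume $u$ centered. If $\eta(u)\le\eta_*+1$, then (2.1) gives $m(u)\le C$, and then $h(\langle X\rangle)\le C$. Since $Nh(u)\le h(\Pi X)+h(\langle X\rangle)$, we obtain (2.2). In particular $D_N\le R_N+C$.

Conversely, let $u$ be any law for which (2.3) is finite. Let $\xi_1,\dots,\xi_N$ be independent of each other and of $X$, and uniform on a cube of diameter $1$. The vector $X'=(1-1/N)X+\xi/N$ has independent coordinates with a common law $u'$. By convexity,

$$N\mathcal E(u')\le(N-1)\mathcal E(u)+\tfrac12 .$$

Since conditioning decreases entropy,

$$\begin{aligned}Nh(u')&=h(\Pi X')+h(\langle X'\rangle\,|\,\Pi X')\ \ge\ h(\Pi X'\,|\,\xi)+h(\langle X'\rangle\,|\,X,\Pi\xi)\\&\ge h(\Pi X)-d+h(\langle\xi\rangle\,|\,\Pi\xi)-d\log N.\end{aligned}$$

Given $\Pi\xi$, the mean $\langle\xi\rangle$ is uniform on a box. Each side of this box is at least $d^{-1/2}$ times the minimum of $N$ independent uniform variables on $[0,1]$. The expected logarithm of that minimum is at least $-1-\log N$. Thus $h(\Pi X)\le Nh(u')+C\log N$, and (2.3) is at least

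$$\log Z_N+N\eta(u')-C\log N\ \ge\ R_N-C'\log N.\qquad\square$$

## 3. A pointwise bound on the Gibbs weight

We would like to use the inequality $\eta\ge\eta_*$ at $\mu_y$, which has no density. Convolution would increase the energy by an uncontrolled amount. The log-concave maximum likelihood estimator is a regularization which decreases it.

### 3.1. The maximum likelihood estimator

Log-concave densities are taken upper semicontinuous.

**THEOREM 3.1** (Cule, Samworth and Stewart [6]; Dümbgen, Samworth and Schuhmacher [7]). *If the convex hull $K$ of $y_1,\dots,y_N$ has interior points, a unique log-concave density $\hat f$ maximizes $\prod f(y_i)$. It is supported on $K$, and $\log\hat f$ is bounded there. For every continuous convex $\psi$ on $K$,*

$$\int\psi\hat f\le\int\psi\,d\mu_y,\qquad\text{and}\qquad\int\log\hat f\,d\mu_y=-h(\hat f).\tag{3.1}$$

The relations (3.1) are the first order conditions along the densities proportional to $\hat fe^{-t\psi}$, $t\ge0$, and to $\hat f^{1+t}$, $|t|<1$.

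Let $\mathcal F(A,a)$ be the set of log-concave probability densities bounded by $Ae^{-a|x|}$.

**PROPOSITION 3.2.** *There are $A,a>0$, depending only on $d$, such that for $N>d$ and almost every $y\in\mathcal M$,*

$$e^{-N\mathcal E(\mu_y)}\le e^{-N\eta_*}\sup_{f\in\mathcal F(A,a)}\prod_{i=1}^Nf(y_i).$$

PROOF. We may assume that $\mathcal E(\mu_y)<\infty$ and that $K$ has interior points. We look for $f$ such that

$$\mathcal E(\mu_y)+\int\log f\,d\mu_y\ge\eta_* .\tag{3.2}$$

By (2.1), there is $M=M(d)$ such that $f=q$ works whenever $m(\mu_y)>M$. Assume now that $m(\mu_y)\le M$. Fix $\Lambda=\Lambda(d)\ge0$ such that $\Lambda\ge M+d+\eta_*$.

Suppose first that $\max\hat f\le e^\Lambda$. The potential is finite, hence continuous, on the polytope $K-K$. Applying (3.1) in each variable gives $\mathcal E(\hat f)\le\mathcal E(\mu_y)$. Therefore

$$\mathcal E(\mu_y)+\int\log\hat f\,d\mu_y\ge\eta(\hat f)\ge\eta_* .$$

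It remains to bound $\hat f$. By (3.1), it is centered and $m(\hat f)\le M$. Its covariance is then bounded above, by the equivalence of moments of log-concave laws. The determinant of the covariance is bounded below, because $h(\hat f)\ge-\Lambda$ and Gaussian laws maximize entropy. Isotropic log-concave densities on $\mathbb R^d$ have a common exponential upper bound [11, Theorem 5(a)]. Hence $\hat f\in\mathcal F(A,a)$ for suitable $A,a$.

Suppose next that $\max\hat f>e^\Lambda$. The convex function $\varphi=\log\max\hat f-\log\hat f$ has minimum $0$, attained at some $x_0$, and $\int e^{-\varphi}<e^{-\Lambda}$. By convexity,

$$t^d\int e^{-t\varphi}=\int e^{-t\varphi(x_0+w/t)}\,dw$$

is nondecreasing in $t$. Differentiating at $t=1$ and using (3.1), we get $\int\varphi\,d\mu_y=\int\varphi\hat f\le d$. For $s\ge0$, set

$$\varphi_s(x)=\inf_w\{\varphi(w)+s|x-w|\},\qquad f_s(x)=e^{\Lambda-|x|-\varphi_s(x)}.\tag{3.3}$$

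These functions are log-concave and bounded by $e^{\Lambda-|x|}$. Their mass is continuous in $s$. It exceeds $1$ at $s=0$ and is less than $1$ for large $s$, since $\varphi_s\uparrow\varphi$. So some $f_s$ is a probability density. It satisfies $\int\log f_s\,d\mu_y\ge\Lambda-M-d\ge\eta_*$, which implies (3.2). □

For a family $\mathcal G$ of nonnegative functions, define the Shtarkov integral [19]

$$S_N(\mathcal G)=\int_{(\mathbb R^d)^N}\sup_{f\in\mathcal G}\prod_{i=1}^Nf(x_i)\,dx.$$

Translation by $z\in B_1$ maps $\mathcal F(A,a)$ into $\mathcal F(Ae^a,a)$. Integrating Proposition 3.2 over $(y,z)\in\mathcal M\times B_1$, we obtain, for $N>d$,

$$R_N(W)\le\log S_N\big(\mathcal F(Ae^a,a)\big)+C.\tag{3.4}$$

The right-hand side does not involve $W$. For $N\le d$, the bound $R_N\le C$ follows directly from (2.1).

### 3.2. The case of dimension one

On the line, a direct argument is available.

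**PROPOSITION 3.3.** *If $d=1$, then $R_N(W)\le C\log N$ for all $W\in\mathcal C$ and $N\ge2$.*

PROOF. Order the particles and call $s_1,\dots,s_{N-1}>0$ their spacings. Then $U(s)=N\mathcal E(\mu_y)$ is convex and $Z_N=N!\int e^{-U(s)}ds$.

Let $v$ spread a mass $1/(N-1)$ uniformly on each gap. For convex $\psi\ge0$, one has $\int\psi\,dv\le\frac N{N-1}\int\psi\,d\mu_y$. Hence $\mathcal E(v)\le(\frac N{N-1})^2\mathcal E(\mu_y)$. The image $v'$ of $v$ under $x\mapsto\frac{N-1}Nx$ then satisfies

$$(N-1)\mathcal E(v')\le U(s),\qquad (N-1)h(v')\ge\sum_i\log\big((N-1)s_i\big)-1.$$

Since $\eta(v')\ge\eta_*$,

$$U(s)\ge\kappa+\sum_i\log s_i,\qquad\kappa=(N-1)\big(\eta_*+\log(N-1)\big)-1.$$

The left-hand side is convex and the right-hand side is concave. So an affine function $b+\sum a_is_i$ lies between them, and necessarily $a_i>0$. Taking $s_i=1/a_i$ gives $b+\sum\log a_i\ge\kappa-(N-1)$. Thus

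$$Z_N\le \frac{N!\,e^{-b}}{\prod a_i}\le N!\,e^{N-1-\kappa},\qquad R_N\le\log\frac{N!\,e^N}{(N-1)^{N-1}}\le C\log N.\qquad\square$$

## 4. The Shtarkov integral of log-concave densities

In this section, constants may depend on $d,A,a$. Together with (3.4) and Propositions 2.1 and 3.3, the following result proves the first part of Theorem 1.1.

**THEOREM 4.1.** *If $d\ge2$ and $N\ge2$, then $\log S_N(\mathcal F(A,a))\le CN^\alpha L_N$.*

Each $e^{-\varphi}\in\mathcal F(A,a)$ is the pointwise limit of the densities $e^{-\varphi_s}/\int e^{-\varphi_s}$, with $\varphi_s$ as in (3.3). These are continuous and belong to $\mathcal F(A,a)$ for $s\ge a$. The continuous members form a separable set for locally uniform convergence, so the supremum defining $S_N$ may be restricted to a countable subfamily. By monotone convergence, it suffices to treat a finite family $\mathcal F\subset\mathcal F(A,a)$, with constants independent of $\mathcal F$.

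### 4.1. Reduction to an empirical process

For independent variables $\xi_1,\dots,\xi_N$ with law $\nu$, write

$$G(\ell)=\sum_{i=1}^N\Big(\ell(\xi_i)-\int\ell\,d\nu\Big).$$

Sets are identified with their indicator functions.

The next lemma is in the spirit of Augeri's mean field bound [1] and of the comparison between Shtarkov and Rademacher complexities in [8]. Its coupling is a variant of the rejection sampling used in [9].

**LEMMA 4.2.** *Let $g\ge0$ have a finite positive integral and let $\nu=g/\int g$. Let $\mathcal G$ be a finite family of functions such that $g/e\le f\le g$ and $\int f\le1+\tau$. With $\ell_f=\log(f/g)$ on $\{g>0\}$,*

$$\log S_N(\mathcal G)\le N\tau+e\,\mathbb E\max_{f\in\mathcal G}G(\ell_f).$$

PROOF. Let $F(x)=\exp\max_f\sum_i\ell_f(x_i)$ and $I=\int F\,d\nu^{\otimes N}$, so that $S_N(\mathcal G)=I(\int g)^N$. Let $X$ have law $I^{-1}F\,\nu^{\otimes N}$. Denote by $p_i$ the conditional density of $X_i$ given $X_1,\dots,X_{i-1}$, with respect to $\nu$. Changing one coordinate multiplies $F$ by at most $e$, so $p_i\le e$.

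From $F(X)=I\prod p_i(X_i)$ we get

$$\log I=\mathbb E\max_f\sum_i\Big(\ell_f(X_i)-\int p_i\log p_i\,d\nu\Big).$$

For every $f$, the entropy inequality gives

$$\int\ell_fp_i\,d\nu-\int p_i\log p_i\,d\nu\le\log\int e^{\ell_f}d\nu\le\tau-\log\int g .$$

Consequently,

$$\log S_N(\mathcal G)\le N\tau+\mathbb E\max_f\sum_i\Big(\ell_f(X_i)-\int\ell_fp_i\,d\nu\Big).\tag{4.1}$$

Given $X$, draw the $\xi_i$ independently from the probability measures $e^{-1}\delta_{X_i}+(1-p_i/e)\nu$. For bounded $\psi$,

$$\mathbb E[\psi(\xi_i)\,|\,X]=\int\psi\,d\nu+\frac1e\Big(\psi(X_i)-\int\psi p_i\,d\nu\Big).$$

The last term is a martingale difference. Conditioning successively from $i=N$ down to $i=1$ gives $\mathbb E\prod\psi_i(\xi_i)=\prod\int\psi_i\,d\nu$. So the $\xi_i$ are independent with law $\nu$. The sum in (4.1) equals $e\,\mathbb E[G(\ell_f)\,|\,X]$, and Jensen's inequality concludes. □

### 4.2. Dimension at least three

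We use the following form of Bronshtein's theorem ([4]; see [20, Corollary 2.7.9]). Let $Q$ be a ball and $\delta>0$. There are at most $\exp(C\delta^{-(d-1)/2})$ pairs $K^-\subset K^+\subset Q$, with $|K^+\setminus K^-|\le\delta|Q|$, such that every compact convex $K\subset Q$ satisfies $K^-\subset K\subset K^+$ for one of them. We call these pairs $\delta$-brackets. For $\delta\ge1$ we use the single bracket $(\varnothing,Q)$.

The next estimate is known (see [10], [12]). We prove the version that we need.

**LEMMA 4.3.** *Let $d\ge3$ and $T\subset Q$. Assume that $N\nu(E\cap T)\le n|E|/|Q|$ for all Borel sets $E\subset Q$. For any finite family of compact convex sets $K\subset Q$,*

$$\mathbb E\max_K|G(K\cap T)|\le\begin{cases}Cn^\alpha,&d\ge4,\\ Cn^{1/2}\log(e+n),&d=3.\end{cases}$$

PROOF. If $n\le1$, the bound $2n$ suffices. Otherwise, let $k_*$ be the first integer with $2^{-k_*}\le n^{-2/(d+1)}$. For $0\le k\le k_*$, choose a $2^{-k}$-bracket $(K_k^-,K_k^+)$ of $K$.

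By Bernstein's inequality, the expected maximum of $|G(\ell)|$ over at most $e^H$ functions with $|\ell|\le1$ and $N\int\ell^2d\nu\le\sigma^2$ is at most $C(\sigma\sqrt H+H)$, for $H\ge1$. For the increments $(\mathbf 1_{K_k^-}-\mathbf 1_{K_{k-1}^-})\mathbf 1_T$, we may take $\sigma^2=3n2^{-k}$ and $H=C2^{k(d-1)/2}\le C'n2^{-k}$.

The remainder satisfies

$$\big|G((K\setminus K_{k_*}^-)\cap T)\big|\le\big|G((K_{k_*}^+\setminus K_{k_*}^-)\cap T)\big|+n2^{-k_*},$$

and the same estimate applies to it. The total is at most

$$Cn^\alpha+C\sqrt n\sum_{k\le k_*}2^{k(d-3)/4},$$

which gives the result. □

PROOF OF THEOREM 4.1 FOR $d\ge3$. A dilation of the densities does not change $S_N$, so we may take $A=1$. As in [10] and [12], we work with level sets. For $j\ge0$, the compact convex set $K_j(f)=\{f\ge e^{-j-1}\}$ lies in $Q_j=B_{(j+1)/a}$.

Let $\varepsilon=N^{-2/(d+1)}$ and $\delta_j=\varepsilon e^{j/2}$. For each $f$ and $j$, choose a $\delta_j$-bracket of $K_j(f)$ in $Q_j$, with upper set $K_j^+$. This splits $\mathcal F$ into at most

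$$\exp\Big(C\sum_j\delta_j^{-(d-1)/2}\Big)\le\exp(CN^\alpha)$$

subfamilies, on each of which the sequence $(K_j^+)$ is fixed. Since $S_N$ is subadditive, it suffices to treat one subfamily.

Set

$$g=\sup_je^{-j}\mathbf 1_{K_j^+},\qquad T_j=\{g=e^{-j}\}\subset K_j^+,\qquad\tilde f=\max(f,g/e).$$

Then $f\le\tilde f\le g$ and $1\le\int g<\infty$. A point of $T_j$ at which $\tilde f>f$ belongs to $K_j^+\setminus K_j(f)$. Therefore

$$\int\tilde f\le1+\sum_je^{-j}\delta_j|Q_j|\le1+C\varepsilon .$$

Moreover,

$$1+\log\frac{\tilde f}g=\sum_j\mathbf 1_{T_j}\int_j^{j+1}\mathbf 1_{\{f\ge e^{-t}\}}\,dt.$$

The density of $\nu=g/\int g$ is at most $e^{-j}$ on $T_j$. So, for each $t\in[j,j+1]$, Lemma 4.3 applies to the sets $\{f\ge e^{-t}\}\subset Q_j$, with $T=T_j$ and $n=Ne^{-j}|Q_j|\le CNe^{-j/2}$. Integrating in $t$ and summing in $j$ gives

$$\mathbb E\max_fG\big(\log(\tilde f/g)\big)\le CN^\alpha L_N .$$

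Lemma 4.2, applied to the functions $\tilde f$, concludes, since $N\varepsilon=N^\alpha$. □

### 4.3. Dimension two

Here level sets alone would give $\sqrt N$. We use instead Hellinger brackets: a pair of functions $0\le l\le g$ is a bracket of size $\delta$ if $\int(\sqrt g-\sqrt l)^2\le\delta^2$.

**THEOREM 4.4** (Kim and Samworth [11, Theorem 8]). *There is $\theta\in(0,1)$ with the following property. For every $\delta>0$, the log-concave densities on $\mathbb R^2$ with mean in $B_1$ and covariance eigenvalues in $[1-\theta,1+\theta]$ are covered by at most $e^{CH(\delta)}$ Hellinger brackets of size $\delta$, where $H(\delta)=\delta^{-1}\log^{3/2}(e+1/\delta)$.*

PROOF OF THEOREM 4.1 FOR $d=2$. The members of $\mathcal F(A,a)$ have bounded means, and their covariances lie in a compact set of positive definite matrices. So finitely many affine images of the class above cover $\mathcal F(A,a)$. The same bracketing bound therefore holds for $\mathcal F$ when $\delta\le1$.

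Fix one bracket $(l,g)$ of size $\delta\le1$. For the densities $f$ in it, set $\tilde f=\max(f,g/e)$. Where $f<g/e$, one has $g\le C(\sqrt g-\sqrt l)^2$. Hence $\int\tilde f\le1+C\delta^2$.

For a function $k\ge0$, let $\Phi k$ be $\log(k/g)$ truncated to $[-1,0]$. The map $\Phi$ is nondecreasing, $\Phi g=0$, $\Phi f=\log(\tilde f/g)$, and

$$g\,(\Phi k-\Phi k')^2\le4e\,(\sqrt k-\sqrt{k'})^2 .$$

Since $\nu=g/\int g\le g$, the functions $\Phi f$ have norm at most $C\delta$ in $L^2(\nu)$. Their bracketing numbers $\mathcal N(t)$ in this space satisfy

$$J:=\int_0^{C\delta}\sqrt{1+\log\mathcal N(t)}\,dt\le C\delta\sqrt{H(\delta)}.$$

These functions are bounded by $1$. The bracketing maximal inequality [20, Lemma 3.4.2] thus gives

$$\mathbb E\max_f|G(\Phi f)|\le C\big(\sqrt N\,J+J^2/\delta^2\big)\le C\big(N\delta^2+H(\delta)\big).$$

We apply Lemma 4.2 and sum over the brackets, to get $\log S_N(\mathcal F)\le C(N\delta^2+H(\delta))$. The choice $\delta=N^{-1/3}\sqrt{\log N}$ gives $CN^{1/3}\log N$. □

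## 5. Confidence intervals without growth assumption

Let $W\in\mathcal C$ be $\lambda$-convex. On $\mathcal M$ one has $\sum_{i,j}|y_i-y_j|^2=2N|y|^2$. So $y\mapsto N\mathcal E(\mu_y)$ is $\lambda$-convex there, which is the key observation of [15].

A probability measure $\pi$ with a $\lambda$-convex potential, possibly taking the value $+\infty$, satisfies the following standard inequalities (see [3]). For every probability measure $\pi'$ and every $\kappa$-Lipschitz function $F$,

$$\mathrm W_2(\pi',\pi)^2\le\frac2\lambda\mathrm{Ent}(\pi'|\pi),\qquad\mathrm{Var}_\pi F\le\frac{\kappa^2}\lambda,\qquad\log\int e^Fd\pi\le\int F\,d\pi+\frac{\kappa^2}{2\lambda}.\tag{5.1}$$

PROOF OF THEOREM 1.2. For centered $u$, one has $\mathcal E(u)\ge\frac\lambda2\int|x|^2du$. Centered minimizing sequences therefore have bounded second moments. On such sets, $\mathcal E$ and $-h$ are weakly lower semicontinuous. So a centered minimizer $u_\infty$ exists, as in [16].

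Comparing $u_\infty$ with its image under $x\mapsto\theta x$, for $0<\theta<1$, gives $(1-\theta)\mathcal E(u_\infty)\le-d\log\theta$. Letting $\theta\to1$, we find $\mathcal E(u_\infty)\le d$, and so

$$\int|x|^2du_\infty\le2d/\lambda.\tag{5.2}$$

By (2.2), Theorem 1.1(1) and (5.1),

$$\mathrm W_2\big(\Pi u_\infty^{\otimes N},u_\infty^{(N)}\big)^2\le CN^\alpha L_N/\lambda .$$

Both measures are exchangeable, so the squared distance between their first marginals is at most $1/N$ times this quantity. By (5.2), the first marginal of $\Pi u_\infty^{\otimes N}$ is within $\sqrt{2d/(\lambda N)}$ of $u_\infty$. This proves the first estimate. It holds for every centered minimizer, so that minimizer is unique.

The deviation bound follows from the last inequality of (5.1) and Markov's inequality, because $y\mapsto\frac1N\sum f(y_i)$ is $N^{-1/2}$-Lipschitz. □

## 6. A potential with a wall

From now on, $d\ge2$ and $\lambda>0$ are fixed. Let $\mathcal R$ be the set of radial $\lambda$-convex potentials in $\mathcal C$ whose domain is a closed ball $B_{2r}$, with $0<r\le\infty$ and $B_\infty=\mathbb R^d$. We write

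$$b_N(W)=\mathrm W_1\big(u_\infty^{(1,N)},u_\infty\big).$$

**LEMMA 6.1.** *If $W\in\mathcal R$, then $u_\infty$ is radial and proportional to $e^{-W*u_\infty}\mathbf 1_{B_r}$.*

PROOF. Write $u=u_\infty$. It is radial by uniqueness. Its support has diameter at most $2r$, hence lies in $B_r$.

For $s<r$ large enough that $u(B_s)>0$, let $v_s$ be the density proportional to $e^{-W*u}\mathbf 1_{B_s}$. The quantities $\mathcal E(v_s)$, $h(v_s)$ and $\int W*u\,dv_s$ are finite. We expand $\eta((1-t)u+tv_s)\ge\eta(u)$ to first order in $t$, using the concavity of $h$. This gives

$$\int W*u\,du-h(u)\le\int W*u\,dv_s-h(v_s)=-\log\int_{B_s}e^{-W*u}.$$

Note that $W*u\ge\frac\lambda2|\cdot|^2$, so $v_r$ is well defined. Letting $s\uparrow r$ gives $\mathrm{Ent}(u\,|\,v_r)\le0$. □

In the rest of this section, $P$ is a radial $\lambda$-convex polynomial with $P(0)=0$, the radius $r$ is finite, and

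$$W=P\ \text{ on }B_{2r},\qquad W=+\infty\ \text{ elsewhere}.\tag{6.1}$$

Constants may depend on $d$, $\lambda$, $P$ and $r$.

By Lemma 6.1, $u:=u_\infty=e^{-V}\mathbf 1_{B_r}$, where $V$ is the radial polynomial $P*u$ plus a constant. Let $\mathcal E_P$ be the energy associated with $P$, extended to compactly supported signed measures. Since $h(u)=\int V\,du$, we have

$$V=P*u-\mathcal E_P(u)-\eta_*.\tag{6.2}$$

It follows that, for every compactly supported probability measure $\mu$,

$$\mathcal E_P(\mu)=\eta_*+\int V\,d\mu+\mathcal E_P(\mu-u).\tag{6.3}$$

Finally, let $\|\sigma\|^2$ be the sum of $(\int\chi\,d\sigma)^2$ over the monomials $\chi$ of degree at most $\deg P$. Expanding $P(x-y)$ shows that $|\mathcal E_P(\sigma)|\le C\|\sigma\|^2$.

### 6.1. The partition function

The measure $u$ is confined to $B_r$. A particle of the finite system may leave $B_r$, provided that a small antipodal cap is empty. This extra room is the source of the lower bound.

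**PROPOSITION 6.2.** *For the potential* (6.1), *there is $c>0$ such that $R_N\ge cN^\alpha$ for all large $N$.*

PROOF. Let $\varepsilon=\theta N^{-2/(d+1)}$, where $\theta\in(0,1)$ will be chosen later. We take $N$ large enough that $\varepsilon\le r/2$. The constants $c,C$ below do not depend on $\theta$. Define

$$1+\tau=\int_{B_{r+\varepsilon}}e^{-V},\qquad v=\frac{e^{-V}\mathbf 1_{B_{r+\varepsilon}}}{1+\tau}.$$

Then $c\varepsilon\le\tau\le C\varepsilon$ and $\|v-u\|\le C\varepsilon$. Let $X$ have law $v^{\otimes N}$, and let $\Omega$ be the event that $|X_i-X_j|\le2r$ for all $i,j$. By (6.3),

$$|B_{r+\varepsilon}|\,Z_N\ge\int_{B_{r+\varepsilon}^N}e^{-N\mathcal E(\mu_x)}dx=e^{-N\eta_*}(1+\tau)^N\,\mathbb E\big[\mathbf 1_\Omega\,e^{-N\mathcal E_P(\mu_X-u)}\big].\tag{6.4}$$

We first bound $\mathbb P(\Omega)$ from below. If $x,x'\in B_{r+\varepsilon}$ and $|x-x'|>2r$, then both points lie in the shell $T=B_{r+\varepsilon}\setminus B_{r-\varepsilon}$. Moreover, by the parallelogram identity,

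$$|x+x'|^2\le4(r+\varepsilon)^2-4r^2\le C\varepsilon .$$

Since $v$ is radial, a given point thus excludes at most a fraction $\kappa=C\varepsilon^{(d-1)/2}$ of the mass of $T$.

With probability at least $1/2$, at most $n=2Nv(T)\le CN\varepsilon$ particles fall in $T$. We have $n\kappa\le C\theta^{(d+1)/2}\le1/2$ if $\theta$ is small. Given their labels, these particles are independent with law $v(\cdot\,|\,T)$. Revealing them one at a time gives $\mathbb P(\Omega)\ge\frac12(1-n\kappa)^n$. Hence

$$\log\frac1{\mathbb P(\Omega)}\le\log2+C\theta^{(d+1)/2}N\varepsilon.\tag{6.5}$$

Next, Hoeffding's inequality, applied to each monomial, gives $\mathbb E\exp(cN\|\mu_X-v\|^2)\le2$. By Jensen's inequality under $\mathbb P(\cdot\,|\,\Omega)$,

$$\mathbb E\big[N\mathcal E_P(\mu_X-u)\,\big|\,\Omega\big]\le CN\varepsilon^2+C\log\frac2{\mathbb P(\Omega)}.$$

We use Jensen's inequality once more in (6.4), and then (6.5), to obtain

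$$R_N\ge cN\varepsilon-C\big(1+N\varepsilon^2+\theta^{(d+1)/2}N\varepsilon\big).$$

Since $N\varepsilon=\theta N^\alpha$, it remains to fix $\theta$ small and to let $N$ grow. □

### 6.2. The bias of one particle

A large relative entropy does not by itself produce a bias. We obtain one by a cavity argument, adding one particle to the system.

**PROPOSITION 6.3.** *For the potential* (6.1) *and all large $N$,*

$$R_{N+1}-R_N\le C\big(b_N+b_{N+1}+1/N\big).\tag{6.6}$$

*Consequently, $\limsup_N N^{2/(d+1)}b_N>0$.*

PROOF. Up to translation, a configuration of $N+1$ particles is a pair $(y,x)\in\mathcal M\times\mathbb R^d$, and its reference measure is $dy\,dx$. After centering, the last particle is at $\frac N{N+1}x$. Moreover, when $\mathcal E(\mu_y)$ is finite,

$$(N+1)\mathcal E(\mu_{(y,x)})=N\mathcal E(\mu_y)+\frac N{N+1}\big[W*\mu_y(x)-\mathcal E(\mu_y)\big].$$

Let $\rho$ be the density of $x$ under $u_\infty^{(N+1)}$, and let $Y$ have law $u_\infty^{(N)}$. Set $F_x(\mu)=\mathcal E_P(\mu)-P*\mu(x)$. Since $W\ge P$ and $\mathcal E(\mu_Y)=\mathcal E_P(\mu_Y)$ almost surely,

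$$\rho(x)\le\frac{Z_N}{Z_{N+1}}\,\mathbb E\exp\Big(\frac N{N+1}F_x(\mu_Y)\Big).$$

Fix $x\in B_r$. Almost surely $Y\in B_{2r}^N$. On this set, $y\mapsto F_x(\mu_y)$ is bounded by $C$ and is $C/\sqrt N$-Lipschitz. By (5.1), the logarithm of the last expectation is at most $\mathbb EF_x(\mu_Y)+C/N$.

The variance bound in (5.1) gives $\mathbb E\|\mu_Y-u_\infty^{(1,N)}\|^2\le C/N$. Since $F_x$ is quadratic and monomials are Lipschitz on $B_{2r}$,

$$\mathbb EF_x(\mu_Y)=F_x\big(u_\infty^{(1,N)}\big)+\mathbb E\,\mathcal E_P\big(\mu_Y-u_\infty^{(1,N)}\big)\le F_x(u)+Cb_N+C/N .$$

By (6.2), $F_x(u)=-\eta_*-V(x)$. Therefore, on $B_r$,

$$\rho\le u\,\exp\big(R_N-R_{N+1}+Cb_N+C/N\big).\tag{6.7}$$

On the other hand, the $1$-Lipschitz function $\psi(x)=(r-|x|)_+$ satisfies

$$\int\psi\rho\ge\int\psi\,du-b_{N+1}-2r/N .$$

Here $\int\psi\,du>0$, and $b_N\to0$ by Theorem 1.2. Integrating (6.7) against $\psi$ and taking logarithms proves (6.6).

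If $b_N=o(N^{-2/(d+1)})$, summing (6.6) would give $R_N=o(N^\alpha)$. This contradicts Proposition 6.2. □

## 7. Smooth potentials with slow chaos

### 7.1. Smoothing the wall

For fixed $N$, the quantities of Section 6 depend continuously on the potential.

**LEMMA 7.1.** *Let $W_n,W\in\mathcal R$, where $W$ has domain $B_{2r}$, $r\le\infty$. If $W_n(z)\to W(z)$ whenever $|z|\ne2r$, then $R_N(W_n)\to R_N(W)$ and $b_N(W_n)\to b_N(W)$ for every $N$.*

PROOF. The Gibbs weights converge almost everywhere on $\mathcal M$ and are dominated by $e^{-\lambda|y|^2/2}$. So the partition functions converge, and the first marginals converge in $\mathrm W_1$.

Let $\eta_n$ be the free energy of $W_n$. Let $u_n$ and $u$ be the centered minimizers of $\eta_n$ and $\eta$. By convexity and radial monotonicity, $W_n\to W$ locally uniformly, with values in $[0,\infty]$, away from the sphere $|z|=2r$. Testing $\eta_n$ on $u(\cdot\,|\,B_s)$ with $s<r$, and then letting $s\uparrow r$, gives

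$$\limsup_n\eta_n(u_n)\le\eta(u).$$

By (5.2), the sequence $(u_n)$ is relatively compact for $\mathrm W_1$. Let $u'$ be the limit of a subsequence. Along it, $-h(u')\le\liminf(-h(u_n))<\infty$, so $u'$ has a density. In particular, $u'\otimes u'$ does not charge $\{|x-y|=2r\}$. Skorokhod's representation and Fatou's lemma then apply to the energies, and give $\eta(u')\le\liminf\eta_n(u_n)$. Since $u'$ is centered, $u'=u$. Hence $u_n\to u$ and $\eta_n(u_n)\to\eta(u)$. □

PROOF OF THEOREM 1.1(2). By a dilation we may take $\lambda=1$. Apply Proposition 6.2 with $P=|z|^2/2$ and $2r=1$; its constants then depend only on $d$. As $p\to\infty$, the polynomials $P+|z|^{2p}$ converge to the potential (6.1) in the sense of Lemma 7.1. This gives the lower bound on $R_N$, and Proposition 2.1 transfers it to $D_N$. □

### 7.2. One potential for infinitely many sizes

PROOF OF THEOREM 1.3. Let $C_0$ be the constant of Proposition 2.1. We say that a potential is *slow at $N$* if

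$$R_N>\omega_NN^\alpha+C_0\log N\qquad\text{and}\qquad b_N>\omega_NN^{-2/(d+1)}.$$

We construct polynomials $P_k$, integers $N_k$ and numbers $\delta_k>0$ by induction. Start from $P_0=\frac\lambda2|z|^2$, $N_0=1$ and $\delta_0=1$.

At step $k\ge1$, let $r_k=\delta_{k-1}^{-2}$. By Propositions 6.2 and 6.3, the potential (6.1) built from $P_{k-1}$ and $r_k$ is slow at some $N_k>N_{k-1}$. By Lemma 7.1, the polynomial

$$P_k(z)=P_{k-1}(z)+\Big(\frac{|z|}{2r_k}\Big)^{2p_k}$$

is also slow at $N_k$, for some integer $p_k\ge k$. We now apply Lemma 7.1 at $P_k$, with $r=\infty$. It provides $\delta_k\le\delta_{k-1}/2$ such that every $W\in\mathcal R$ with $|W-P_k|\le\delta_k$ on $B_{1/\delta_k}$ is slow at $N_k$.

By the choice of the radii, $0\le P_{j+1}-P_j\le\delta_j/2$ on $B_{1/\delta_j}$. Hence $W=\lim P_k$ is finite everywhere, and $0\le W-P_k\le\delta_k$ on $B_{1/\delta_k}$. So $W$ is slow at every $N_k$, which proves the first two inequalities of the theorem.

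The function $W-P_0$ is an everywhere convergent power series in $|z|^2$, with nonnegative coefficients and infinitely many nonzero terms. Thus $W$ is real-analytic, satisfies (A1) and (A2), and grows faster than any polynomial.

It remains to consider the dynamics. By Lemma 6.1, $u_\infty$ is proportional to $e^{-W*u_\infty}$, so it has Gaussian tails. The function $W*u_\infty$ is radial and convex. If it were infinite somewhere, $u_\infty$ would have compact support, and $W*u_\infty$ would then be finite everywhere. So it is finite everywhere.

By convexity, $|\partial_iW(z)|\le W(z+e_i)+W(z-e_i)$, where $(e_i)$ is the canonical basis. Hence $\nabla W*u_\infty$ converges absolutely. By monotonicity of difference quotients, it is the gradient of the convex function $W*u_\infty$, which is therefore $C^1$. The equation

$$d\overline X_t=\sqrt2\,dB_t-\nabla W*u_\infty(\overline X_t)\,dt$$

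has a continuous dissipative drift. It thus has a unique global strong solution, for which $u_\infty$ is reversible. Started from $u_\infty$, this solution is a stationary nonlinear process.

The projected particle system is the Langevin diffusion of a smooth $\lambda$-convex potential on $\mathcal M$. By synchronous coupling, its law converges to $u_\infty^{(N)}$ in $\mathrm W_2$. Consequently,

$$\sup_{t\ge0}\mathbb E\big|Y_t^{1,N}-\overline X_t^1\big|^2\ge\lim_{t\to\infty}\mathrm W_2\big(\mathcal L(Y_t^{1,N}),u_\infty\big)^2\ge b_N(W)^2 .\qquad\square$$

**REMARK 7.2.** Take $d\ge4$ and $\omega_N=1/\log N$. For this potential, $e_N$ cannot be replaced by $c/\sqrt N$ in the deviation bound of Theorem 1.2, since integration in $r$ would give $b_N=O(N^{-1/2})$. The bias term of [15] thus fails without (A3), even with exact samples from the invariant law.

**REMARK 7.3.** For the same potential, $o(N)$ particles need not be close to independent copies of $u_\infty$. Let $k=\lceil N^\beta\rceil$ with $4/(d+1)<\beta<1$, and let $f$ be a $1$-Lipschitz function realizing $b_N$. By (5.1), the statistic $\frac1k\sum_{i\le k}f(y_i)$ has variance at most $1/(\lambda k)$ under both $u_\infty^{(N)}$ and $u_\infty^{\otimes k}$. Its two means differ by $b_N$, and $kb_N^2\to\infty$ along the sizes constructed above. By Chebyshev's inequality, the law of $k$ particles and $u_\infty^{\otimes k}$ are asymptotically singular along this sequence.
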